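# Self-Sustaining Artifacts in Super-Resolution Delay Estimation Using Incremental Automatic Relevance Determination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Incremental automatic relevance determination (IARD) retains a multipath component when a test statistic exceeds a pruning threshold. The known analytic thresholds, about $\log N$ for $N$ samples, are calibrated for a single artifact. We ask whether several artifacts can keep one another in the model, and which threshold excludes this for every initialization. We treat continuous delays, a flat sounding spectrum, and white Gaussian noise of known variance.

If the weights are modeled as independent, then for large $N$, with any prescribed probability below one, pure noise admits a locally optimal fixed point whose statistics all exceed $\exp(c\sqrt{\log N})$. If the weights are modeled as correlated, a threshold $C\log(N/\epsilon)$ excludes all nonempty fixed points in pure noise with probability $1-\epsilon$, whatever the number and spacing of the components. This order is optimal for $\epsilon\le 1/2$. More generally, if $K$ components of a fixed point of the correlated model span the true signal up to an error $d$, a threshold $C[(K+1)\log(N/\epsilon)+d^2]$ excludes every additional component. The constants are not optimized.

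**Index Terms.** Super-resolution channel estimation, sparse Bayesian learning, mean-field approximation, false alarm probability.

## I. Introduction

A parametric channel estimator must find both the number of propagation paths and their parameters. Sparse Bayesian learning (SBL) addresses the two tasks together, because optimizing one sparsity parameter leads to a closed-form test for removing a component [1]. This test is used in the VB-SAGE algorithm [2] and in the IARD algorithm studied by Shutin and Schneckenburger [3].

Two approximations of the weight posterior are compared in [3]. Under assumption A1 the weights are independent. The statistic of an artifact is then modeled as the maximum of $N$ exponential variables, which gives the threshold

$$\kappa_0=\log N-\log\log\frac1{1-\epsilon}\tag{1}$$

for a false alarm probability $\epsilon$. Under assumption A2 the weights are correlated. The statistic then has a bias that depends on the unknown true weights, and (1) is supported in [3] by simulation.

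Later work replaced the finite maximum by the maximum of a random field [4], [5], following a related analysis of maximum likelihood estimation [6]. For one continuous parameter this adds about $\frac12\log\log N$ to the threshold. That analysis treats a spurious component as nearly orthogonal to the rest of the model. A threshold is calibrated numerically in [7], and the one-component criterion is generalized in [8]. Stationary points of SBL with i.i.d. Gaussian dictionaries are characterized in [9] under regularity assumptions.

These results leave open the case of artifacts that interact. An iteration started from an oversized model, or from a previous estimate, can contain several closely spaced artifacts, each of which is tested with the others held fixed. Can they all pass? We show the following for the flat-spectrum delay model in known white noise.

1. Under A1 they can, for large $N$. A locally optimal pair reaches statistics of order $(\log N)^{3/2}$, and larger clusters reach $\exp(c\sqrt{\log N})$.
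2. Under A2 they cannot, with high probability, once the threshold is a sufficiently large multiple of $\log N$.
3. The A2 guarantee extends to true paths with arbitrary weights, at a threshold that depends on the number of components representing them and on the accuracy of that representation.

Thus the assumption that resisted analysis in [3] is the one for which a logarithmic threshold is valid for every initialization.

Several ingredients are known. Mean-field approximations underestimate posterior variances [10]. Low-dimensional approximations of sinusoids in a union of bands appear in [11], and polynomial approximations of frequency clusters in [12]. Our argument needs a uniform bound with a specific leading constant, which we prove directly. We also use the second-moment method for Gaussian mixtures [13] and a discrete variant of the bounded analytic functions used in [14] for subsets of a line.

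Throughout, $j$ is the imaginary unit, $(\cdot)^T$ and $(\cdot)^H$ denote the transpose and the Hermitian transpose, and $\|\cdot\|$ is the Euclidean or operator norm. The orthogonal projector onto a subspace $V$ is $P_V$. The letter $C$ and the symbol $O(\cdot)$ stand for absolute constants, which may change from line to line.

## II. Signal model

### A. Delay model

We observe $y=y_0+\xi\in\mathbb C^N$, where $y_0$ is the noiseless signal and $\xi\sim\mathrm{CN}(0,I)$. A component with delay $\tau\in\mathbb R/N\mathbb Z$, measured in samples, has the signature

$$s(\tau)=N^{-1/2}\,[1,z(\tau),\dots,z(\tau)^{N-1}]^T,\qquad z(\tau)=\exp(2\pi j\tau/N).$$

Up to a unitary transformation, this is the OFDM model of [3] with all subcarriers active. The delay prior is flat, and distances between delays are measured on the circle.

We identify a vector $p\in\mathbb C^N$ with the polynomial $p(z)=\sum_n p_nz^n$, so that

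$$p^Ts(\tau)=N^{-1/2}p(z(\tau)).\tag{2}$$

The signatures at the integer delays form an orthonormal basis, and so do those at the half-integers. A common shift of all delays acts by a diagonal unitary matrix.

### B. Fixed points of the incremental updates

A state consists of $L\ge1$ delays $\tau_l$, weights $w_l$, and sparsity parameters $\alpha_l\in(0,\infty)$. Write $s_l=s(\tau_l)$, $z_l=z(\tau_l)$, $S=[s_1,\dots,s_L]$, and $A=\mathrm{diag}(\alpha_l)$. Let $V$ be the range of $S$, and put

$$r_l=y-\sum_{k\ne l}w_ks_k,\qquad \Sigma_l=I+\sum_{k\ne l}\alpha_k^{-1}s_ks_k^H,\qquad \Phi=(S^HS+A)^{-1}.$$

The inference expressions of [3] are

$$\begin{aligned}
(\mathrm{A1}):&\quad \varsigma_l=1,&&\mu_l=s_l^Hr_l,&&w_l=\mu_l/(1+\alpha_l),\\
(\mathrm{A2}):&\quad \varsigma_l=(s_l^H\Sigma_l^{-1}s_l)^{-1},&&\mu_l=\varsigma_ls_l^H\Sigma_l^{-1}y,&&w=\Phi S^Hy.
\end{aligned}\tag{3}$$

For a threshold $\kappa\ge1$, component $l$ is retained if $\rho_l=|\mu_l|^2/\varsigma_l>\kappa$. In that case

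$$\alpha_l^{-1}=|\mu_l|^2-\varsigma_l.\tag{4}$$

The delay update globally minimizes the expected squared residual over $\tau_l$. Under A1, and also under A2 when $L=1$, it minimizes $\|r_l-w_ls(\tau)\|$.

A *fixed point* is a state reproduced by (3), (4), and the delay updates. It *survives* the threshold $\kappa$ if $\rho_{\min}=\min_l\rho_l>\kappa$.

Under A1, optimizing the variational bound over the weight variances and the sparsity parameters leaves the free energy

$$\mathcal F(\tau,w)=\|y-Sw\|^2+\sum_{l}g(|w_l|),\qquad g(t)=\inf_{\alpha>0}\Big\{\alpha t^2+\log\big(1+\tfrac1\alpha\big)\Big\},$$

up to a constant depending on $L$. The function $g$ is continuous and nonnegative. It satisfies $g(t)\ge\log t^2$ for $t>0$ and $g(t)\le\log t^2+2$ for $t\ge1$.

## III. Analysis of the surviving fixed points

### A. Assumption A1: independent weights

Under A1 the variance $\varsigma_l$ does not reflect cancellation between components. A cluster with large, nearly canceling weights therefore passes the test. The difficulty is to show that such a cluster persists when its delays and weights are free to move.

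**Proposition 1.** *For every $\beta\in(0,1)$ there are $c>0$ and $N_0$ with the following property. Let $y=\xi$, let $N\ge N_0$, and let $m$ be an integer with $2\le m\le c\sqrt{\log N}$. With probability at least $\beta$, there is an A1 fixed point with exactly $m$ components that is a local minimizer of $\mathcal F$ and satisfies*

$$\rho_{\min}\ \ge\ \Big(\frac{c\sqrt{\log N}}{m}\Big)^{m-1}\log N.\tag{5}$$

We first describe the geometry of a cluster. Let $e_0,\dots,e_{N-1}$ be the real orthonormal vectors for which the $n$th entry of $e_k$ is a polynomial in $n$ of degree $k$, with leading coefficient $\gamma_k>0$. These discrete Chebyshev polynomials satisfy [15]

$$\Big(\frac{\gamma_{k-1}}{\gamma_k}\Big)^2=\frac{k^2(N^2-k^2)}{4(4k^2-1)}.$$

The space $Z_k=\mathrm{span}\{e_i:i\ge k\}$ consists of the polynomials $p(z)$ with a zero of order at least $k$ at $z=1$. The leading term of $e_k(z)$ there is $(z-1)^k/(k!\gamma_k)$.

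Let $\mathcal J$ denote multiplication by $(z+1)/(N(z-1))$. It maps $Z_k$ into $Z_{k-1}$ and preserves real coefficients. Its multiplier is imaginary on the unit circle, so $e_i^T\mathcal Je_k=-e_k^T\mathcal Je_i$ for $i,k\ge1$. Comparing leading terms gives

$$\mathcal Je_k=b_ke_{k-1}-b_{k+1}e_{k+1},\qquad b_k=\sqrt{\frac{1-k^2/N^2}{4k^2-1}}.\tag{6}$$

We have $b_k\le1/k$, and $b_k\ge1/(3k)$ for $k\le N/2$. Hence

$$\|\mathcal J^ip\|\le 2^i\frac{(k-i)!}{k!}\|p\|\le\Big(\frac6k\Big)^i\|p\|\qquad(p\in Z_k,\ i\le k).\tag{7}$$

For $m$ delays in $(-N/2,N/2)$, put $e=e_{m-1}$ and

$$x_l=N\tan\frac{\pi\tau_l}{N},\qquad X_1=\sum_lx_l,\qquad X_2=\sum_lx_l^2,\qquad\sigma=\max\Big\{\frac{|X_1|}m,\frac{X_2}{m^2}\Big\}.$$

**Lemma 1.** *There are absolute constants $\delta_0,c_1,C_1>0$ such that the following holds when $2\le m\le N/4$ and $\sigma\le\delta_0$.*

*(a) $\mathrm{dist}(e,V)\ge c_1\sigma$. If the delays are distinct, then also $\mathrm{dist}(e,V)\le C_1\sigma$.*

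*(b) If $a>0$ and $\|Sw-ae\|\le R\le a/4$, then for all $l$ and all $i\ge 2m$,*

$$|w_l|\prod_{k\ne l}|x_l-x_k|\ge\frac a2\Big(\frac m{12}\Big)^{m-1},\qquad |e_i^TSw|\le2^{2m-i}R.$$

*(c) If the delays are equally spaced with spacing $0<\Delta\le1/4$, then $|w_l|\le(26/\Delta)^{m-1}\|Sw\|$.*

*Proof.* Let $Q=\prod_l(1-jx_l\mathcal J)=\sum_iq_i\mathcal J^i$. For $p\in Z_m$ the polynomial $Qp$ vanishes at every $z_l$. Indeed, if $x_l\ne0$ the $l$th factor vanishes at $z_l$, and if $x_l=0$ a zero at $z=1$ remains. By (2),

$$(Qp)^Tf=0\qquad(p\in Z_m,\ f\in V).\tag{8}$$

For complex $t$ we have $|\prod_l(1-jx_lt)|\le\exp(|X_1t|+X_2|t|^2/2)$. Cauchy's estimate on $|t|=1/(m\sqrt\sigma)$ gives $|q_i|\le5(m\sqrt\sigma)^i$. By (7), as an operator on $Z_m$,

$$Q=I-jX_1\mathcal J+\tfrac12X_2\mathcal J^2+O(\sigma^{3/2})=I+O(\sigma).$$

(a) Equation (6) yields

$$(Qe_m)^Te=-jX_1b_m+O(\sigma^{3/2}),\qquad (Qe_{m+1})^Te=\tfrac12X_2b_mb_{m+1}+O(\sigma^{3/2}).$$

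Both test vectors have norm at most 2, so (8) gives the lower bound. For distinct delays, a dimension count shows that $QZ_m$ is the whole annihilator of $V$. Since $p^Te=0$ on $Z_m$,

$$\mathrm{dist}(e,V)=\max_{0\ne p\in Z_m}\frac{|((Q-I)p)^Te|}{\|Qp\|}=O(\sigma).$$

(b) The polynomial $p^{(l)}=\prod_{k\ne l}(1-jx_k\mathcal J)e$ vanishes at $z_k$ for $k\ne l$. The multiplier of $\mathcal J$ equals $1/(jx_l)$ at $z_l$. Therefore

$$|(p^{(l)})^TSw|=|w_l|\,N^{-1/2}\big|(\mathcal J^{m-1}e)(z_l)\big|\prod_{k\ne l}|x_l-x_k|,\tag{9}$$

where the case $x_l=0$ follows by continuity.

Since $|X_1-x_l|\le2m\sqrt\sigma$, the same Cauchy estimate gives $\|p^{(l)}-e\|=O(\sqrt\sigma)$. The left side of (9) is thus at least $a/2$. By (2) and (7), $N^{-1/2}|(\mathcal J^{m-1}e)(z_l)|\le(12/m)^{m-1}$. This proves the first claim.

For the second, let $t_k=\max\{|p^TSw|:p\in Z_k,\ \|p\|=1\}$. Then $t_k\le R$ for $k\ge m$. For $k>2m$, (7) and (8) give

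$$t_k\le5\sum_{i=1}^m(6\sqrt\sigma)^it_{k-i}.$$

When $5\sum_{i\ge1}(12\sqrt{\delta_0})^i\le1$, induction shows that $t_k\le2^{2m-k}R$ for all $k\ge m$.

(c) Shift the delays so that $\tau_l=0$. This preserves $w$ and $\|Sw\|$, and (9) holds regardless of $\sigma$. Now $\pi\Delta|k-l|\le|x_k|\le m$, so $\|p^{(l)}\|\le13^{m-1}$ by (7). By (6), $N^{-1/2}(\mathcal J^{m-1}e)(1)=b_1\cdots b_{m-1}$. The coefficient of $|w_l|$ in (9) is therefore at least

$$\Big(\frac{\pi\Delta}3\Big)^{m-1}\binom{m-1}{l-1}^{-1}\ge\Big(\frac\Delta2\Big)^{m-1}.\qquad\blacksquare$$

*Proof of Proposition 1.* Put

$$a^2=\tfrac18\log N,\qquad R=Mm,\qquad\delta=\frac{2R}{c_1a}.$$

We choose $M$ large in terms of $\beta$, then $c$ small, and then $N_0$ large. The choice of $c$ makes $\delta$ and $R/a$ as small as required. We first treat the observation $y=ae+\xi$, and remove the added signal in the last step.

*Step 1: Noise bounds.* The variable

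$$\Xi=\Big(\sum_{k<2m}|e_k^T\xi|^2\Big)^{1/2}+\sum_{k\ge2m}2^{2m-k}|e_k^T\xi|$$

has mean at most $\sqrt{2m}+2\le2m$.

Bernstein's inequality [16] bounds the derivative of a trigonometric polynomial of degree less than $N$ in $2\pi\tau/N$ by $2\pi$ times its supremum. Hence $\sup_\tau|s(\tau)^H\xi|$ is at most twice the maximum on a grid of spacing $1/8$. With probability at least $1-32/M-8N^{-3}$, therefore,

$$\Xi\le R/16,\qquad\sup_\tau|s(\tau)^H\xi|\le4\sqrt{\log N}.\tag{10}$$

We assume (10) in Steps 2 and 3.

*Step 2: A local minimum.* Consider the closed set

$$\mathcal R=\{(\tau,w):\ \sigma\le\delta,\ \|Sw-ae\|\le R\}.$$

By Lemma 1(a), $\sigma\le\delta/2$ throughout $\mathcal R$. Its boundary points therefore satisfy $\|Sw-ae\|=R$. By Lemma 1(b), $|\xi^H(Sw-ae)|\le R\,\Xi$ on $\mathcal R$, so

$$\Big|\,\|y-Sw\|^2-\|\xi\|^2-\|Sw-ae\|^2\Big|\le R^2/8.\tag{11}$$

Since $|x_l-x_k|\le2m\sqrt\delta$, Lemma 1(b) also gives

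$$|w_l|\ge\tfrac a2\,(24\sqrt\delta)^{-(m-1)}\ge1.\tag{12}$$

The average of $(x_l-x_k)^2$ over pairs $k\ne l$ is at most $2X_2/(m-1)\le4\delta m$. Multiply the lower bounds of Lemma 1(b) over $l$ and apply the arithmetic–geometric mean inequality. This shows that, on $\mathcal R$,

$$\sum_lg(|w_l|)\ge G_0-Cm^2,\qquad G_0=m\log a^2+m(m-1)\log\frac m\delta.$$

For comparison, take $\tau_l=(l-\frac{m+1}2)\Delta$ with $\Delta=\theta\sqrt{\delta/m}$, and choose $w$ so that $Sw=aP_Ve$. Here $\sigma\le2\theta^2\delta$. For a small absolute constant $\theta$, Lemma 1(a) gives $\|Sw-ae\|\le R/2$. Lemma 1(c) then gives $\sum_lg(|w_l|)\le G_0+Cm^2$.

By (11), the free energy at any boundary point exceeds that of the comparison point by at least $R^2/2-2Cm^2$. This is positive for large $M$. The delays in $\mathcal R$ range over a compact set and $\mathcal F\to\infty$ as $\|w\|\to\infty$. Hence $\mathcal F$ attains its minimum over $\mathcal R$, and does so at an interior point.

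*Step 3: The minimizer is a fixed point.* Let $r=y-Sw$, and let $\alpha_l$ attain $g(|w_l|)$, so that $|w_l|^2=1/(\alpha_l(1+\alpha_l))$. Stationarity in $w_l$ gives $s_l^Hr=\alpha_lw_l$. Thus $\mu_l=(1+\alpha_l)w_l$ and $|\mu_l|^2=1+1/\alpha_l$, which are (3) and (4). Moreover $\rho_l\ge|w_l|^2$, so (12) gives (5) after decreasing $c$.

It remains to show that $\tau_l$ is the global minimizer in its update. With $\psi(\tau)=\Re\{s(\tau)^Hr/w_l\}$,

$$\frac{\|r_l-w_ls(\tau)\|^2-\|r\|^2}{2|w_l|^2}=1-\Re\{s(\tau)^Hs_l\}-\big(\psi(\tau)-\psi(\tau_l)\big).\tag{13}$$

By (10), $\sup_\tau|s(\tau)^Hr|\le12a$. By (12), $\sup|\psi|\le1/25$ for small $\delta$. Stationarity gives $\psi'(\tau_l)=0$, and Bernstein's inequality gives $|\psi''|\le4\pi^2/25$.

Let $t$ be the distance from $\tau$ to $\tau_l$. If $0<t\le1/2$, then

$$1-\Re\{s(\tau)^Hs_l\}\ge\frac1N\sum_{n=0}^{N-1}8\Big(\frac{nt}N\Big)^2\ge t^2>\frac{2\pi^2t^2}{25}.$$

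If $t\ge1/2$, then $|s(\tau)^Hs_l|\le1/(N\sin\frac\pi{2N})\le3/4$, while $\psi$ varies by at most $2/25$. In both cases (13) is positive.

*Step 4: Removing the added signal.* Let $D_k=\mathrm{diag}(z(k)^n)_{n=0}^{N-1}$. The event in the proposition is invariant under $y\mapsto D_ky$. It therefore has probability at least $1-32/M-8N^{-3}$ when $y=aD_ke+\xi$ with $k$ uniform on $\{0,\dots,N-1\}$.

The likelihood ratio of this mixture with respect to pure noise has second moment

$$\frac1N\sum_k\exp(2a^2\Re\chi_k),\qquad\chi_k=e^TD_ke.\tag{14}$$

Markov's polynomial inequality [16] states that a polynomial of degree at most $m$ with supremum $H$ on $[0,N-1]$ has derivative at most $2m^2H/(N-1)$. For large $N$, its modulus is then at least $H/2$ at $N/(8m^2)$ or more integers. Every entry of the unit vector $e$ consequently has square at most $32m^2/N$, and Parseval's identity gives $\sum_k|\chi_k|^2\le32m^2$.

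Using $\exp(x)\le1+|x|\exp|x|$, we bound (14) by

$$1+2a^2N^{1/4}\sqrt{32m^2/N}=1+o(1).$$

The total variation distance between the mixture and pure noise thus tends to zero, uniformly in $m$. This completes the proof. $\blacksquare$

### B. Assumption A2: correlated weights

For an index set $T$, let $V_T=\mathrm{span}\{s_l:l\in T\}$, with $V_\emptyset=\{0\}$.

**Proposition 2.** *There is an absolute constant $C$ such that, for $N\ge3$ and $\epsilon\in(0,1)$, the following holds with probability at least $1-\epsilon$. For every $y_0\in\mathbb C^N$, every A2 fixed point for $y=y_0+\xi$, and every proper subset $T$ of its components,*

$$\rho_{\min}\le C\Big[(|T|+1)\log\frac N\epsilon+\mathrm{dist}(y_0,V_T)^2\Big].\tag{15}$$

The proof uses only (3) and (4). It therefore applies to any rule for choosing the delays, including an arbitrarily fine grid.

In pure noise the argument is an energy balance. The fixed point equations require the noise to have energy of about $4L$ or more in $V$. Components that all pass a high threshold must crowd into a small part of the delay axis, and there the noise supplies less than $3.7L$.

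Put

$$\lambda=\log(N/\epsilon),\qquad W_0=\lceil10^4\lambda\rceil,\qquad W_1=4^{101}W_0,\qquad W=100\,W_1.$$

In the next two lemmas assume $N\ge8W$. Partition the delay circle into *blocks*, which are arcs $[i,i')$ with integer endpoints and lengths between $W$ and $2W$. Let $\ell$ be the total length of the blocks that contain a delay.

**Lemma 2.** *With probability at least $1-\epsilon$, simultaneously for all $L\ge1$ and all delays,*

$$\|P_V\xi\|\le1.06\sqrt{L+\ell}.$$

*Proof.* In each block, call the first half-integer and every $W_0$th one after it an *anchor*. Assign each delay to an anchor of its block within distance $W_0$. Suppose that $n$ anchors are used, and that anchor $\nu$ receives $m_\nu\ge1$ delays. Then $n\le2\ell/W_0$, so $n\lambda\le2\cdot10^{-4}\ell$.

Put $k_\nu=\lceil m_\nu/100+\log N\rceil$. Let $Z$ be the space of polynomials of degree less than $N$ that vanish

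- to order $m_\nu+k_\nu$ at $z(\nu)$, for each used anchor $\nu$, and
- at $z(i)$, for each integer $i$ within distance $W_1$ of a used anchor.

Its annihilator $U=\{f:p^Tf=0\text{ for all }p\in Z\}$ satisfies

$$\dim U\le1.01L+2n\lambda+1.03\ell\le1.04(L+\ell).$$

We claim that every unit vector of $V$ lies within $1/N$ of $U$. Put $\zeta_\nu=|z(W_1)-1|/(z-z(\nu))$. For a delay assigned to $\nu$,

$$\frac{z-z_l}{z-z(\nu)}=1-a_l\zeta_\nu,\qquad|a_l|\le\frac{\pi W_0}{2W_1}\le\tfrac12\,4^{-100}.$$

Let $\Pi_\nu(\zeta)$ be the product of the $m_\nu$ factors $1-a_l\zeta$, and let $\Theta_\nu$ be the Taylor polynomial of $1/\Pi_\nu$ of degree $k_\nu-1$. On $|\zeta|\le4^{100}$ we have $2^{-m_\nu}\le|\Pi_\nu|\le2^{m_\nu}$. Cauchy's estimate gives

$$|1-\Pi_\nu(\zeta)\Theta_\nu(\zeta)|\le2\cdot4^{m_\nu-100k_\nu}\le N^{-3}\qquad(|\zeta|\le1).\tag{16}$$

For $p\in Z$ define $\tilde p=p\prod_\nu\Pi_\nu(\zeta_\nu)\Theta_\nu(\zeta_\nu)$. Each pole of the multiplier has lower order than the corresponding zero of $p$. Hence $\tilde p$ is a polynomial of degree less than $N$, and it vanishes at every $z_l$.

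At an integer within $W_1$ of a used anchor, both $p$ and $\tilde p$ vanish. At every other integer all $|\zeta_\nu|\le1$, so (16) gives $|\tilde p-p|\le|p|/N$. By Parseval's identity, $\|\tilde p-p\|\le\|p\|/N$. Thus $|p^Tf|\le\|p\|\|f\|/N$ for all $f\in V$, which proves the claim. It follows that

$$\|P_V\xi\|\le\|P_U\xi\|+\|\xi\|/N.$$

For a fixed subspace $U$, Gaussian concentration [17] gives

$$\Pr\big(\|P_U\xi\|>\sqrt{\dim U}+t\big)\le\exp(-t^2).$$

When $L\le N$, at most $N^{2n}$ spaces $U$ arise from $n$ used anchors. A union bound shows that, with probability at least $1-\epsilon$,

$$\|P_U\xi\|\le\sqrt{\dim U}+2\sqrt{n\lambda}\ \text{ for all of them},\qquad\|\xi\|\le\sqrt N+\sqrt\lambda.$$

On this event $\|\xi\|/N\le\sqrt\lambda\le0.01\sqrt\ell$. Hence $\|P_V\xi\|\le(1.02+0.03+0.01)\sqrt{L+\ell}$. For $L>N$, the bound on $\|\xi\|$ suffices. $\blacksquare$

The next lemma is deterministic. It shows that significant weights must either crowd together or carry much energy.

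**Lemma 3.** *For any delays, any positive $\alpha_l$, any $v\in\mathbb C^L$, and any $t>0$, the blocks containing a delay $\tau_l$ with $|v_l|^2\ge t\,\Phi_{ll}$ have total length at most*

$$\frac{20}9L+\frac{CW}t\,v^H\Phi^{-1}v.$$

*Proof.* Moving a delay slightly to the right preserves its block. By continuity we may assume that no delay is an integer. Define

$$Y(z)=\sum_l\frac{(z_l^N-1)\,v_l}{N(z-z_l)},\qquad Y[x]=Y(z(x)).$$

For integers $i$ we have $|s(i)^HSv|=|Y[i]|$. Therefore

$$v^H\Phi^{-1}v=\sum_{i=0}^{N-1}|Y[i]|^2+\sum_l\alpha_l|v_l|^2.\tag{17}$$

*Step 1: Most cells are good.* Call a cell $(i,i+1)$ *good* if it contains no delay and

$$|Y[i+\tfrac12]|\le\max\{|Y[i]|,\ |Y[i+1]|\}.$$

We show that at most $2L$ cells are not good. This is clear if $Y=0$.

Otherwise, let $Y$ have $n$ poles, where $1\le n\le L$. On the unit circle, $|Y|^2=P_1/P_2^2$ for polynomials with $\deg P_2=n$ and $\deg P_1\le2n-1$. Its critical points are zeros of the nonzero polynomial $P_1'P_2-2P_1P_2'$, so there are at most $3n$ of them.

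Suppose $|Y|^2$ has $n'$ local maxima, counting the poles. It then has $n'$ local minima, so $n'+(n'-n)\le3n$ and $n'\le2n$. A cell that is not good contains either a local maximum or one of the at most $L-n$ delays that are not poles. There are at most $L+n\le2L$ such cells.

The blocks in which fewer than a tenth of the cells are good consequently have total length at most $20L/9$. Let $\mathcal B$ be the family of remaining blocks that contain a delay with $|v_l|^2\ge t\Phi_{ll}$. It suffices to prove that $t|\mathcal B|\le Cv^H\Phi^{-1}v$.

*Step 2: A filter for each block.* Fix a block in $\mathcal B$, of length $W'$, and one such delay $\tau_l$ in it. Let $G$ be the set of midpoints of its good cells.

Put $\mathrm{ct}(x)=\frac\pi N\cot\frac{\pi x}N$. Then $|\mathrm{ct}(x)|\le1/|x|$ for $|x|\le N/2$, and $|\mathrm{ct}(x)|\ge\pi/(4|x|)$ for $|x|\le N/4$. Define

$$h(x)=\prod_{\nu\in G}\big(1+j\eta_\nu\,\mathrm{ct}(x-\nu)\big)-1,\qquad\eta_\nu=\frac1{2W'\,\mathrm{ct}(\tau_l-\nu)}\in[-1,1].$$

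The number $1+h(\tau_l)=(1+j/(2W'))^{|G|}$ has argument in $[1/25,1/2]$. Thus

$$|h(\tau_l)|\ge\sin(1/25).\tag{18}$$

Let $x$ be an integer or a delay. Its distance from $G$ is at least $1/2$, so

$$|1+h(x)|^2\le\exp\Big(\sum_{\nu\in G}|x-\nu|^{-2}\Big)\le\exp(\pi^2).$$

If $x$ is at distance $D\ge W$ from the block, then also $|h(x)|\le\exp(2W/D)-1\le CW/D$. Summing over the filters of all blocks gives

$$\sum_{\mathcal B}|h(x)|^2\le C.\tag{19}$$

*Step 3: Applying the filter.* As a function of $z$, the filter is a constant plus $\sum_{\nu\in G}\beta_\nu/(z-z(\nu))$. The product bound above, with one factor omitted, gives $|\beta_\nu|\le C/N$.

Put $\tilde v_k=h(\tau_k)v_k$. By partial fractions, the rational function associated with $\tilde v$ is

$$hY-\sum_{\nu\in G}\frac{\beta_\nu Y[\nu]}{z-z(\nu)}.$$

The matrix with entries $s(i)^Hs(\nu)=2z(i)/(N(z(i)-z(\nu)))$, indexed by integers $i$ and half-integers $\nu$, is unitary. Hence

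$$\tilde v^H\Phi^{-1}\tilde v\le2\sum_i|h(i)Y[i]|^2+C\sum_{\nu\in G}|Y[\nu]|^2+\sum_k\alpha_k|h(\tau_k)v_k|^2.$$

Sum this over $\mathcal B$. By the definition of a good cell, the values $|Y[\nu]|^2$ add up to at most $2\sum_i|Y[i]|^2$. By (17) and (19), the total is at most $Cv^H\Phi^{-1}v$.

On the other hand, the Cauchy–Schwarz inequality and (18) give, for each block,

$$\tilde v^H\Phi^{-1}\tilde v\ge|\tilde v_l|^2/\Phi_{ll}\ge t\sin^2(1/25).$$

This proves the bound on $|\mathcal B|$. $\blacksquare$

*Proof of Proposition 2.* If $N\ge8W$, work on the event of Lemma 2. Otherwise work on the event $\|\xi\|\le\sqrt N+\sqrt\lambda$.

Write $\rho=\rho_{\min}$, $K=|T|$, and $d=\mathrm{dist}(y_0,V_T)$. Since $W\le C\lambda$, we may assume $\rho\ge C_2(W+K)$ for an absolute constant $C_2\ge10^4$ chosen below.

The Schur complement formula gives $\Phi_{ll}=(\varsigma_l^{-1}+\alpha_l)^{-1}$ and $w_l=\Phi_{ll}\mu_l/\varsigma_l$. Put

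$$F=SA^{-1/2},\qquad B=(I+F^HF)^{-1}=A^{1/2}\Phi A^{1/2},\qquad u=A^{1/2}w.$$

Equation (4) then yields

$$B_{ll}=1/\rho_l,\qquad|u_l|^2=1-1/\rho_l,\qquad|w_l|^2/\Phi_{ll}=\rho_l-1.\tag{20}$$

Choose $w^*$ supported on $T$ with $\|y_0-Sw^*\|=d$. Put

$$u^*=A^{1/2}w^*,\qquad v=w-w^*,\qquad E=\|P_V(y-Sw^*)\|,\qquad b=\|B^{1/2}u^*\|.$$

Then $E\le\|P_V\xi\|+d$. Since $u=BF^Hy$,

$$u-u^*=BF^HP_V(y-Sw^*)-Bu^*.$$

The last term is the bias identified in [3]. A singular value decomposition shows that $\|BF^H\|\le1/2$ and $\|B^{1/2}F^H\|\le1$. Therefore

$$\|u-u^*\|\le\frac E2+b,\qquad(v^H\Phi^{-1}v)^{1/2}=\|B^{-1/2}(u-u^*)\|\le E+b.\tag{21}$$

We next bound the bias. By (20), the rows of $B^{1/2}$ indexed by $T$ form a matrix of norm at most $\sqrt{K/\rho}\le0.01$. Hence $b\le0.01\|u^*\|$. Restricting $u-u^*$ to $T$ and using (20) and (21) gives $\|u^*\|\le\sqrt K+0.01(E+b)$. Together these imply

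$$b\le\sqrt K+E/1000,\tag{22}$$

whatever the size of $w^*$.

Outside $T$ we have $u^*_l=0$ and $v_l=w_l$. So (20) and (21) give $0.999\sqrt{L-K}\le E/2+b$, and thus

$$\sqrt L\le0.502E+3\sqrt K.\tag{23}$$

Because some index $l$ lies outside $T$, we also have

$$\rho-1\le|v_l|^2/\Phi_{ll}\le v^H\Phi^{-1}v\le(E+b)^2.\tag{24}$$

If $N<8W$, then $E\le d+C\sqrt W$, and (15) follows from (22) and (24).

If $N\ge8W$, apply Lemma 3 to $v$ with $t=\rho-1$. It covers all delays outside $T$, and those in $T$ occupy at most $K$ blocks. For large enough $C_2$,

$$\ell\le\frac{20}9L+10^{-4}(E+b)^2+2WK.$$

Lemma 2, followed by (22) and (23), now gives

$$E\le d+1.06\Big(\sqrt{29L/9}+0.01(E+b)+\sqrt{2WK}\Big)\le d+0.97E+C\sqrt{WK}.$$

Hence $E\le C(d+\sqrt{WK})$, and (15) again follows from (22) and (24). $\blacksquare$

## IV. Consequences for threshold selection

Let $\kappa_{\mathrm{A1}}(N,\epsilon)$ and $\kappa_{\mathrm{A2}}(N,\epsilon)$ be the infima of the thresholds $\kappa\ge1$ for which pure noise admits a surviving fixed point with probability at most $\epsilon$.

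**Corollary 1.** *For $N\ge3$ and $\epsilon\in(0,1)$, with $\kappa_0$ as in (1),*

$$\kappa_0\le\kappa_{\mathrm{A2}}(N,\epsilon)\le C\log(N/\epsilon).$$

*For each fixed $\epsilon\in(0,1)$ there is $c'>0$ such that, for all large $N$,*

$$\kappa_{\mathrm{A1}}(N,\epsilon)\ge\exp\big(c'\sqrt{\log N}\big).$$

*Proof.* The upper bound is Proposition 2 with $y_0=0$ and $T=\emptyset$.

A single component at a global maximizer of $|s(\tau)^H\xi|^2$ gives a surviving fixed point whenever that maximum exceeds $\kappa$. The values at the integers are $N$ independent unit exponentials. This event therefore has probability at least $1-\exp(-N\exp(-\kappa))$, which exceeds $\epsilon$ when $\kappa<\kappa_0$.

For A1, apply Proposition 1 with $\beta>\epsilon$ and $m=\lfloor c\sqrt{\log N}/3\rfloor$. It gives $\rho_{\min}\ge3^{m-1}$. $\blacksquare$

Three points clarify the scope of these results.

1. Under A1, two components already survive every fixed multiple of $\log N$ for large $N$. The residual in the proof satisfies $|s(\tau)^Hr|^2\le18\log N$ for all $\tau$. For $18\log N\le\kappa<\rho_{\min}$, the algorithm can neither remove a component from this state nor add one.
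2. Proposition 1 concerns the existence of such states. It does not assert that a run from the empty model reaches them, and it is consistent with the calibration of the first insertion in [3]–[5].
3. Suppose $K$ components of a surviving A2 fixed point span the true signal up to an error $d$. On the event of Proposition 2, a threshold $\kappa\ge C[(K+1)\log(N/\epsilon)+d^2]$ ensures that there are no other components. The proposition does not assert that the algorithm finds those $K$ components.

## V. Conclusion

For flat-spectrum delay estimation in known white noise, the two IARD factorizations treat interacting artifacts differently. With independent weights, locally optimal clusters of artifacts survive every polylogarithmic threshold for large $N$. With correlated weights, a threshold of order $\log N$ excludes all noise-only fixed points with high probability, and the bias caused by true paths is bounded independently of their weights.

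The constant obtained in Proposition 2 is far too large for direct use as a design value. We have not determined whether $\kappa_{\mathrm{A2}}=(1+o(1))\log N$, nor the exact growth of $\kappa_{\mathrm{A1}}$.

## References

[1] A. C. Faul and M. E. Tipping, "Analysis of sparse Bayesian learning," in *Advances in Neural Information Processing Systems 14*, 2001.

[2] D. Shutin and B. H. Fleury, "Sparse variational Bayesian SAGE algorithm with application to the estimation of multipath wireless channels," *IEEE Trans. Signal Process.*, vol. 59, no. 8, pp. 3609–3623, 2011.

[3] D. Shutin and N. Schneckenburger, "Joint detection and super-resolution estimation of multipath signal parameters using incremental automatic relevance determination," arXiv:1503.01898, 2015.

[4] E. Leitinger, S. Grebien, B. H. Fleury, and K. Witrisal, "Detection and estimation of a spectral line in MIMO systems," in *Proc. Asilomar Conf. Signals, Systems, and Computers*, 2020.

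[5] S. Grebien, E. Leitinger, K. Witrisal, and B. H. Fleury, "Super-resolution estimation of UWB channels including the diffuse component: An SBL-inspired approach," arXiv:2308.01702, 2023.

[6] B. Nadler and A. Kontorovich, "Model selection for sinusoids in noise: Statistical analysis and a new penalty term," *IEEE Trans. Signal Process.*, vol. 59, no. 4, 2011.

[7] T. L. Hansen, B. H. Fleury, and B. D. Rao, "Superfast line spectral estimation," arXiv:1705.06073, 2017.

[8] J. Möderl, E. Leitinger, and B. H. Fleury, "General pruning criteria for fast SBL," *IEEE Signal Process. Lett.*, vol. 32, pp. 4374–4378, 2025.

[9] F. Xiao and D. T. M. Slock, "Large-system analysis of sparse Bayesian learning," arXiv:2609.06560, 2026.

[10] C. M. Bishop, *Pattern Recognition and Machine Learning*. Springer, 2006.

[11] Z. Zhu and M. B. Wakin, "Approximating sampled sinusoids and multiband signals using multiband modulated DPSS dictionaries," arXiv:1507.00029, 2015.

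[12] X. Chen, D. M. Kane, E. Price, and Z. Song, "Fourier-sparse interpolation without a frequency gap," arXiv:1609.01361, 2016.

[13] Yu. I. Ingster and I. A. Suslina, *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[14] Ch. Pommerenke, "Über die analytische Kapazität," *Arch. Math.*, vol. 11, pp. 270–277, 1960.

[15] W. Gautschi, *Orthogonal Polynomials: Computation and Approximation*. Oxford Univ. Press, 2004.

[16] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*. Springer, 1995.

[17] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.
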